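\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Critical Erasure Probabilities for Timely Status Updates by Unit-Battery Sensors with Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor with a unit-sized battery and unit-rate Poisson energy arrivals sends status updates that are erased independently with probability $q\in(0,1)$, with no feedback. The sensor follows a time-invariant, possibly randomized rule. It has a timer that restarts at each transmission, and it carries one of $M$ {\it memory states} from one transmission to the next. For $M=1$, greedy updating is known to minimize the long term average age of information (AoI) exactly when $q\geq\frac12$. This value is shown to be the first term of an explicit sequence $q_1=\frac12$, $q_2\approx0.644$, $q_3\approx0.712,\dots$ that increases to $1$. Greedy updating is optimal among $M$-state policies {\it if and only if} $q\geq q_M$, and for $q<q_M$ the $M$th state strictly lowers the optimal AoI. Hence no finite-memory policy is optimal among all online policies. With $\mu=q/(1-q)$, beating greedy updating takes $\mu(\ln\mu-\gamma)+\frac12\ln(\mu\ln\mu)+O(1)$ states as $q\to1$, where $\gamma$ is Euler's constant. Finally, the best $M$-state gain over greedy updating is shown to vanish like $(q_M-q)^{M+2}$ as $q\uparrow q_M$, and the leading constant is determined.
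\end{abstract}

\section{Introduction}

We study how the memory of an energy harvesting sensor limits the timeliness of its status updates, as measured by the long term average age of information (AoI). The sensor has a unit-sized battery, its updates may be erased, and it is never told which ones were. All that it can learn about the AoI comes from the times of its own past transmissions. Since each transmission drains the battery, it is natural to ask how much of this record has to survive from one transmission to the next.

A basic finding of the AoI literature, surveyed in \cite{survey}, is that it can pay to delay an update that could be sent at once \cite{lazy,wait}. For Poisson energy arrivals and a perfect channel, the best waiting rule is a threshold on the AoI; see \cite{wu,bacinoglu} for unit batteries and \cite{finite} for finite ones. Erasures are treated in \cite{feng} for an infinite battery, and in \cite{feedback} for a unit battery with feedback. Without feedback, \cite{bacinoglu} proposes thresholds on the expected AoI given all past transmission times, and derives lower bounds, but evaluates the unit-battery policy only for a perfect channel. Memory budgets for partially observed control, with a packet-age example, are studied in \cite{kutay}.

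The closest work is that of Arafa, Yang, Ulukus and Poor \cite{source,journal}, whose model we use. They optimize over policies in which the time between transmissions depends only on the latest recharge time. They find that waiting helps if the erasure probability $q$ is below $\frac12$. Otherwise the best such policy is {\it greedy}: it transmits as soon as energy arrives. These works also state that the resulting policy is optimal among all uniformly bounded online policies. Our results show that it is optimal for a sensor without memory, and only for such a sensor when $q$ is small; for every $q\in(0,1)$, enough memory beats it.

In this paper, we give the sensor a timer that restarts at each transmission, and $M$ memory states that it updates by an arbitrary time-invariant randomized rule. We determine exactly when it can beat the greedy policy. Put $\mu=q/(1-q)$, start from the number $1$, and apply the map
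\begin{align}\label{eq_phi}
\Phi(m)=m-\ln(1-m/\mu),\qquad 0\leq m<\mu,
\end{align}
$M-1$ times. There is a unique $q=q_M$ for which the result equals $\mu$. We show that the greedy policy is optimal among $M$-state policies if and only if $q\geq q_M$, and that below $q_M$ the $M$th state always brings a strict improvement. We then find the number of states needed to beat the greedy policy as $q\to1$, up to an additive constant, and the leading term of the optimal gain as $q\uparrow q_M$. Intuitively, waiting is useful only if the sensor can believe that the AoI is less than the mean recharge time. On a poor channel this takes a long run of quick transmissions, and each memory state can account for only a limited part of that run.

Two ideas are borrowed. Sorting the states of an automaton, balancing probability flows across the resulting cuts, and approaching the bound through rare transitions is the method of Hellman and Cover for hypothesis testing \cite{hellman}; see also \cite{berg}. Here the hidden quantity changes over time and depends on the policy, so their bound on likelihood ratios is replaced by a nonlinear recursion. The affine value functions in Appendix~\ref{app_strict} are a standard tool of partially observed control \cite{sondik}.

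\section{System Model and Problem Formulation}

Energy units arrive as a Poisson process of rate $1$. The battery holds one unit, and a transmission uses it up. Each update is erased with probability $q\in(0,1)$, independently of everything else, and is otherwise delivered instantly. There is no feedback. The AoI $a(t)$ is the time since the last delivery. At time $l_0=0$ the AoI is zero and the battery is empty.

Let $l_n$ be the time of the $n$th transmission, $x_n=l_n-l_{n-1}$, and $\tau_n$ the time from $l_{n-1}$ to the next energy arrival. The recharge times $\tau_n$ are i.i.d.\ $\exp(1)$, and energy causality means $x_n\geq\tau_n$. If $\xi_n$ is the indicator that the $n$th update is erased, then the AoI just after $l_n$ is
\begin{align}\label{eq_y}
Y_n=\xi_n(Y_{n-1}+x_n),\qquad Y_0=0.
\end{align}

\begin{definition}[$M$-State Policy]\label{def_policy}
The sensor starts in a state $\sigma_0\in\{1,\dots,M\}$. Given $(\sigma_{n-1},\tau_n)$, it draws $(x_n,\sigma_n)\in[\tau_n,\infty)\times\{1,\dots,M\}$ with fresh randomness, from a stochastic kernel that does not depend on $n$. We require $\E[x_n^2\mid\sigma_{n-1}=i]<\infty$ for every $i$.
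\end{definition}

The moment condition corresponds to the uniform boundedness assumed in \cite{source}. Timing and computation between two transmissions are unrestricted, and any use of arrivals that overflow the battery is covered by the randomization. However, a counter or clock reading that outlives a transmission must be part of the state. Our problem is
\begin{align}\label{eq_problem}
\lambda_M(q)\triangleq\inf_{M\text{-state policies}}\ \limsup_{T\to\infty}\frac1T\,\E\!\int_0^T\! a(t)\,dt.
\end{align}
Under the greedy policy, $x_n=\tau_n$, deliveries form a Poisson process of rate $1-q$. We denote its AoI by
\begin{align}
\lambda_0(q)\triangleq\frac1{1-q}=1+\mu,\qquad \mu\triangleq\frac q{1-q}.
\end{align}

The states $\sigma_n$ form a finite Markov chain, and we call a policy {\it irreducible} if this chain is. Fix one state in each closed class. The system regenerates at every successful transmission that stores this state. The number of transmissions before the first regeneration, and between two regenerations, has a geometric tail, so the corresponding durations have finite second moments. By the renewal reward theorem \cite{ross}, the limit in (\ref{eq_problem}) exists and is the average of the AoIs of the closed classes, weighted by their absorption probabilities. It therefore suffices to consider irreducible policies with at most $M$ states.

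For such a policy, let $(Y,\sigma,\tau,x,\sigma')$ have the stationary law of $(Y_{n-1},\sigma_{n-1},\tau_n,x_n,\sigma_n)$, which is unique by regeneration. Iterating (\ref{eq_y}) gives $\E[Y]=\mu\E[x]$. Define
\begin{align}
\pi_i&=\P(\sigma=i), & m_i&=\E[Y\mid\sigma=i],\nonumber\\
v&=m_\sigma+\tau, & w&=x-\tau.
\end{align}
We call $m_i$ the {\it level} of state $i$. Thus $v$ is the sensor's estimate of the AoI when energy arrives, and $w\geq0$ is its waiting time. Given $\sigma$, the triple $(\tau,x,\sigma')$ is independent of $Y$. The area under the age curve between two transmissions is $Yx+x^2/2$. Writing $\E[Z;A]$ for $\E[Z\mathbf 1_A]$, the AoI $\lambda$ and the levels therefore satisfy
\begin{align}
\lambda\,\E[x]&=\E[m_\sigma x+x^2/2],\label{eq_ratio}\\
\pi_jm_j&=q\,\E[m_\sigma+x;\,\sigma'=j],\label{eq_balance}\\
\textstyle\sum_i\pi_im_i&=\mu\,\E[x]=\mu+\mu\,\E[w].\label{eq_mean}
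\end{align}

\section{Key Characteristic of Finite Memory:\\A Floor on the Estimated Age}

In this section, we find the lowest level that $M$ states can support. Define
\begin{align}
G(m,c)\triangleq m/\mu-1+e^{m-c}.
\end{align}
For $m>0$, this function is strictly increasing in $m$ and strictly decreasing in $c$ and $\mu$. For $c>0$ we have $G(0,c)<0<G(c,c)$. Hence $G(\cdot,c)$ has a unique zero $\Psi(c)\in(0,c)$, which is continuous and strictly increasing in both $c$ and $\mu$. Solving $G=0$ for $c$ shows that $\Psi$ is the inverse of the map $\Phi$ in (\ref{eq_phi}). For a given $M$, define $0<b_1<\dots<b_M$ by
\begin{align}\label{eq_b}
b_M=\mu,\qquad b_k=\Psi(b_{k+1}),\quad 1\leq k<M.
\end{align}
For $k<M$, put $d_k=b_{k+1}-b_k$ and
\begin{align}\label{eq_r}
r_k\triangleq e^{-d_k}=1-b_k/\mu.
\end{align}

\begin{theorem}\label{thm_floor}
Over irreducible policies with at most $M$ states, the infimum of the lowest level equals $b_1=\Psi^{M-1}(\mu)$. If such a policy has exactly $M$ states, with $m_1\leq\dots\leq m_M$, then $m_k\geq b_k$ for all $k$, and $m_k\geq\Psi(m_{k+1})$ for $k<M$.
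\end{theorem}

The lower bound rests on the following identity.

\begin{lemma}\label{lem_cut}
Let an irreducible policy have levels $m_1\leq\dots\leq m_N$, and let $k<N$. Let $A_k$ be the event that exactly one of $\{\sigma'\leq k\}$ and $\{v<m_{k+1}\}$ occurs, and put $S_k=\E[|v-m_{k+1}|;A_k]$. Then
\begin{align}\label{eq_cut}
\sum_{i\leq k}\pi_i\,G(m_i,m_{k+1})=S_k+\E[w;\sigma'\leq k].
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $c=m_{k+1}$. Summing (\ref{eq_balance}) over $j\leq k$, and using that $\sigma'$ has law $\pi$, gives
\begin{align*}
\sum_{i\leq k}\pi_i\left(m_i/q-c\right)=\E[v-c+w;\,\sigma'\leq k].
\end{align*}
Pointwise, $(v-c)\mathbf 1_{\{\sigma'\leq k\}}=|v-c|\mathbf 1_{A_k}-(c-v)^+$. Since $\tau$ is $\exp(1)$ and independent of $\sigma$, and $m_i\geq c$ for $i>k$,
\begin{align*}
\E[(c-v)^+]=\sum_{i\leq k}\pi_i\left(c-m_i-1+e^{m_i-c}\right).
\end{align*}
Combining these relations with $1/q-1=1/\mu$ gives (\ref{eq_cut}).
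\end{IEEEproof}

The right side of (\ref{eq_cut}) is small if the sensor moves to a lower state only after a very short recharge, and otherwise rounds its estimate down to the nearest level. This suggests the following deterministic policy.

\begin{definition}[Ladder Policy]
Fix $\theta\geq0$ and positive $\epsilon_1,\dots,\epsilon_{M-1}$, all smaller than $\min_kd_k$. In state $i$, if $i\geq2$ and $\tau<\epsilon_{i-1}$, set $\sigma'=i-1$. Otherwise, let $\sigma'$ be the largest $j$ with $b_j\leq b_i+\tau$. Use $x=\max\{\tau,\theta\}$ in state $1$, and $x=\tau$ in all other states.
\end{definition}

\begin{lemma}\label{lem_ladder}
Fix $M$ and let $\eta=\max\{\theta,\epsilon_1,\dots,\epsilon_{M-1}\}\to0$. The ladder policy is irreducible and, uniformly for $\mu$ in compact subsets of $(0,\infty)$,
\begin{align}
\frac{\pi_k}{\pi_{k+1}}=\frac{\epsilon_k}{r_k}\left(1+O(\eta)\right),\qquad m_j=b_j+O(\eta).
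\end{align}
\end{lemma}

\begin{IEEEproof}
Neighboring states communicate, so the policy is irreducible. Equating the flows into and out of $\{1,\dots,k\}$ gives
\begin{align*}
\pi_{k+1}(1-e^{-\epsilon_k})=\sum_{i\leq k}\pi_ie^{b_i-b_{k+1}}.
\end{align*}
The term $i=k$ alone shows that $\pi_k/\pi_{k+1}\leq\epsilon_k/r_k$ for every $k$. The right side is therefore $\pi_k(r_k+O(\eta))$, which proves the first claim.

Next, condition on $\sigma'=j<M$ and set $\epsilon_0=0$. With probability $r_j+O(\eta)$, we have $\sigma=j+1$ and $\tau<\epsilon_j$. With probability $O(\eta)$, we have $\sigma<j$ and $b_\sigma+\tau<b_{j+1}$. In the remaining case $\sigma=j$, and $\tau$ has the sub-probability density $e^{-\tau}$ on $[\epsilon_{j-1},d_j)$. As $w\leq\eta$, it follows from (\ref{eq_r}) that
\begin{align*}
\E[b_\sigma+x\mid\sigma'=j]&=b_j+\E[\min\{\tau,d_j\}]+O(\eta)\\
&=b_j+1-r_j+O(\eta)=b_j/q+O(\eta).
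\end{align*}
For $j=M$, note that $\pi_M=1-O(\eta)$ and that $b_\sigma+x$ is bounded on $\{\sigma'<M\}$. The conditional mean is then $\mu+1+O(\eta)=b_M/q+O(\eta)$. Comparing with (\ref{eq_balance}), for every $j$,
\begin{align*}
m_j-b_j=q\,\E[m_\sigma-b_\sigma\mid\sigma'=j]+O(\eta).
\end{align*}
Hence $(1-q)\max_j|m_j-b_j|=O(\eta)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_floor}]
Let the levels be $m_1\leq\dots\leq m_N$, with $N\leq M$. The right side of (\ref{eq_cut}) is nonnegative and $G$ increases in its first argument. Thus $G(m_k,m_{k+1})\geq0$, i.e., $m_k\geq\Psi(m_{k+1})$. By (\ref{eq_mean}), $m_N\geq\mu$. Hence $m_k\geq\Psi^{N-k}(\mu)$, and in particular $m_1\geq\Psi^{M-1}(\mu)$. Lemma~\ref{lem_ladder} shows that ladder policies approach this bound.
\end{IEEEproof}

\section{Optimal Finite-Memory Policies:\\Critical Erasure Probabilities}

We now relate the levels to the gain $g\triangleq\lambda_0-\lambda$ over the greedy policy. Substitute $x=\tau+w$ in (\ref{eq_ratio}). By (\ref{eq_mean}) we have $\E[m_\sigma\tau]=\mu\E[x]$, and also $\E[\tau^2/2]=1=\E[x]-\E[w]$. Therefore
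\begin{align}\label{eq_gain}
g=\frac{\E\left[w\left(1-v-w/2\right)\right]}{\E[x]}.
\end{align}
The quantity inside the expectation is at most $((1-v)^+)^2/2$. Since the density of $\tau$ is at most $1$ and $\E[x]\geq1$,
\begin{align}\label{eq_cubic}
g\leq\frac16\sum_i\pi_i\left((1-m_i)^+\right)^3.
\end{align}

What matters, then, is whether the floor $b_1$ lies below $1$. For fixed $M$, $b_1$ is continuous and strictly increasing in $\mu$, and $b_1\leq\mu$. It exceeds $1$ for large $\mu$, since otherwise $\mu=\Phi^{M-1}(b_1)\leq1+o(1)$ as $\mu\to\infty$. Hence there is a unique $\mu_M$ at which $b_1=1$. We define the {\it critical erasure probability}
\begin{align}
q_M\triangleq\mu_M/(1+\mu_M).
\end{align}
The equation $m=\mu(1-e^{m-c})\leq\mu(c-m)$ for $m=\Psi(c)$ gives $\Psi(c)\leq qc$. So for fixed $q$, the floor decreases strictly to $0$ as $M$ grows. It follows that $\frac12=q_1<q_2<\cdots$ and $q_M\to1$.

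\begin{theorem}\label{thm_critical}
For every $M\geq1$ and $q\in(0,1)$, the greedy policy is optimal among $M$-state policies if and only if $q\geq q_M$. If $q<q_M$, a ladder policy has a strictly smaller AoI.
\end{theorem}

\begin{IEEEproof}
If $q\geq q_M$, all levels are at least $1$ by Theorem~\ref{thm_floor}, and (\ref{eq_cubic}) gives $g\leq0$. If $q<q_M$, then $b_1<1$, and Lemma~\ref{lem_ladder} provides a ladder policy with $\theta>0$ and $m_1+\theta<1$. This policy waits with positive probability, and whenever it does, $v+w=m_1+\theta<1$. Thus $g>0$ by (\ref{eq_gain}).
\end{IEEEproof}

The same numbers decide whether one more state is of any use, even when the greedy policy has already been beaten. The next theorem is proved in Appendix~\ref{app_strict}.

\begin{theorem}\label{thm_strict}
Let $M\geq1$ and $q\in(0,1)$. The infimum in (\ref{eq_problem}) is attained by an irreducible policy with at most $M$ states and thresholds $z_j$, such that $x=\max\{\tau,z_{\sigma'}-m_\sigma\}$ almost surely. Moreover,
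\begin{align}
\lambda_M(q)<\lambda_{M-1}(q)\iff q<q_M.
\end{align}
\end{theorem}

Let $M^*(q)=\min\{M:q<q_M\}$ be the least number of states that beats the greedy policy. Theorem~\ref{thm_strict} says that
\begin{align}\label{eq_chain}
\lambda_0=\dots=\lambda_{M^*-1}>\lambda_{M^*}>\lambda_{M^*+1}>\cdots.
\end{align}
The last two theorems describe the growth of $M^*$ and the onset of the gain. Their proofs are in Appendices~\ref{app_count} and \ref{app_order}.

\begin{theorem}\label{thm_count}
As $q\to1$, with $\gamma$ denoting Euler's constant,
\begin{align}
M^*(q)=\mu(\ln\mu-\gamma)+\tfrac12\ln(\mu\ln\mu)+O(1).
\end{align}
\end{theorem}

\begin{theorem}\label{thm_order}
Fix $M\geq1$ and let $\Delta=1-b_1$. For $k<M$, put
\begin{align*}
P_k=\prod_{i=1}^k\frac{r_i}{r_i+1/\mu},\quad c_k=r_kP_k\left(\frac12+\frac{b_{k+1}}{1+\mu-b_{k+1}}\right).
\end{align*}
As $q\uparrow q_M$, the ratio $\Delta/(q_M-q)$ has a finite positive limit, and
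\begin{align}\label{eq_order}
\lambda_0(q)-\lambda_M(q)=\frac{9+O(\sqrt\Delta)}{2\,c_1\cdots c_{M-1}}\left(\frac{\Delta}{M+2}\right)^{M+2}.
\end{align}
\end{theorem}

In the exponent $M+2$, three powers come from waiting in the lowest state, as in (\ref{eq_cubic}). Each of the $M-1$ rare steps needed to reach that state contributes one more.

We end the section with two remarks and some numerical values. First, for $M=1$, Theorem~\ref{thm_strict} gives a rule of the form $x=\max\{\tau,\theta\}$. The policy of \cite{source,journal} is the best such rule, so it attains $\lambda_1$. By (\ref{eq_chain}), neither it nor any other finite-memory policy is optimal among all online policies, for any $q\in(0,1)$. The discrepancy arises in the genie-aided argument in the appendix of \cite{source}. There the sensor is required to repeat the same rule after an erasure as after a success that starts a new epoch. This excludes rules that depend on earlier transmission times, although such rules need no feedback.

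Second, the self-loops of the ladder matter. A plain counter of consecutive very short recharges has a lowest level that tends to $q^{M-1}\mu$. This is below $1$ only if $q^M+q<1$, which for one bit of memory means $q<0.618\ldots$, short of $q_2$. The ladder does better because a sensor that stays in a low state has also seen shorter than average recharges.

Solving $\Phi^{M-1}(1)=\mu$ numerically gives the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$M$ & $1$ & $2$ & $3$ & $4$ & $8$\\\hline
$q_M$ & $0.5$ & $0.644$ & $0.712$ & $0.754$ & $0.835$
\end{tabular}
\end{center}
In particular, $\mu_2$ solves $(\mu-1)e^{\mu-1}=\mu$. At $q=0.9$, the greedy policy is optimal with $17$ states but not with $18$.

For an example that can be checked by hand, take $q=\frac12$ and one bit. Set $\sigma'=1$ if $\tau<\ln2$, and $\sigma'=2$ otherwise. Use $x=\max\{\tau,0.3\}$ in state $1$ and $x=\tau$ in state $2$. With $\omega=e^{-0.3}-0.7$, we get $\E[x]=1+\omega/2$ and $m_1=(\E[x]+1-\ln2+\omega)/2\approx0.684$. Then (\ref{eq_gain}) gives an AoI of about $1.9976$, against $2$ for the greedy policy. The improvement is strict but numerically small.

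\section{Conclusion}

The role of memory has been characterized for a unit-battery sensor with Poisson energy arrivals, independent erasures and no feedback. For time-invariant policies with $M$ states, greedy updating has been shown to be optimal exactly when $q\geq q_M$, and the $M$th state has been shown to be useful exactly when $q<q_M$. The known transition at $\frac12$ is the case $M=1$. The memory needed to beat greedy updating as $q\to1$, and the leading term of the gain near each $q_M$, have also been determined. A formula for $\lambda_M(q)$ on the whole range $q<q_M$, $M\geq2$, has not been obtained, and larger batteries have not been treated.

\appendices

\section{Proof of Theorem~\ref{thm_strict}}\label{app_strict}

We first show that an optimal policy exists and derive a condition that it must satisfy. We then split one of its states into two copies that cannot both satisfy this condition.

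{\it Existence.} Take irreducible policies with at most $M$ states whose AoIs tend to $\lambda_M$. By (\ref{eq_ratio}), $\E[x^2]\leq2\lambda\E[x]\leq2\lambda\sqrt{\E[x^2]}$. So $\E[x^2]$ and $\E[Y]=\mu\E[x]$ stay bounded, and along a subsequence the laws of $(Y,\sigma,\tau,x,\sigma')$ converge weakly. Since $\sigma$ takes finitely many values, the following properties pass to the limit:
\begin{itemize}
\item $x\geq\tau$ and $\E[x^2]<\infty$;
\item $\tau$ is $\exp(1)$ and independent of $\sigma$;
\item $Y$ and $(\tau,x,\sigma')$ are independent given $\sigma$;
\item $(\sigma',\xi(Y+x))$ has the law of $(\sigma,Y)$, where $\xi$ is an independent erasure indicator.
\end{itemize}
Thus the conditional law of $(x,\sigma')$ given $(\sigma,\tau)$ is a policy on the states of positive probability. The limit is a stationary law of this policy, and hence a mixture of the stationary laws of its closed classes. Along the subsequence, $\E[x]$ converges by uniform integrability, and $\E[Yx+x^2/2]$ is lower semicontinuous. So $\E[Yx+x^2/2]\leq\lambda_M\E[x]$ in the limit, and at least one closed class attains $\lambda_M$.

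{\it An optimality condition.} Consider an irreducible policy whose AoI $\lambda$ is minimal among policies on the same states. Let $\beta$ be the unique solution of $\beta_i=\E[x+q\beta_{\sigma'}\mid\sigma=i]$. Computing $\E[m_\sigma\beta_\sigma]$ from this equation and from (\ref{eq_balance}) gives
\begin{align*}
\E[m_\sigma x]+q\E[m_\sigma\beta_{\sigma'}]=q\E[(m_\sigma+x)\beta_{\sigma'}],
\end{align*}
so $\E[m_\sigma x]=q\E[\beta_{\sigma'}x]$. By (\ref{eq_ratio}), the right side of
\begin{align*}
\alpha_i-\E[\alpha_{\sigma'}\mid\sigma=i]=\E\left[x^2/2-\lambda x+q\beta_{\sigma'}x\mid\sigma=i\right]
\end{align*}
has zero mean under $\pi$. By irreducibility, this system has a solution $\alpha$. Put $h_i(y)=\alpha_i+\beta_iy$ and
\begin{align*}
Q(y,x,j)=yx+x^2/2-\lambda x+h_j(q(y+x)).
\end{align*}
Then, for all $i$ and all $y\geq0$,
\begin{align}\label{eq_value}
h_i(y)=\E[Q(y,x,\sigma')\mid\sigma=i].
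\end{align}
Define the concave function $\underline h(y)=\E[\min_{x\geq\tau,\,j}Q(y,x,j)]$, so that $\underline h\leq h_i$ for every $i$. We claim that, for any affine functions $h_i$ satisfying (\ref{eq_value}),
\begin{align}\label{eq_touch}
h_i(m_i)=\underline h(m_i)\quad\text{for all }i.
\end{align}

To see this, change the policy in state $i$ only. With probability $s\in(0,1)$, use a minimizer of $Q(m_i,\cdot,\cdot)$ subject to $x\geq\tau$. Its waiting time is bounded, so the new policy is admissible, and it is irreducible. Mark its quantities by tildes. We have $\tilde m\to m$ as $s\to0$, because $\tilde\pi$ and the numbers $\tilde\pi_j\tilde m_j$ solve nonsingular linear systems that are continuous in $s$. As the $h_j$ are affine, (\ref{eq_balance}) gives $\tilde\E[h_{\sigma'}(q(\tilde m_\sigma+x))]=\tilde\E[h_\sigma(\tilde m_\sigma)]$. By (\ref{eq_ratio}) and (\ref{eq_value}),
\begin{align*}
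(\tilde\lambda-\lambda)\tilde\E[x]&=\tilde\E\left[Q(\tilde m_\sigma,x,\sigma')-h_\sigma(\tilde m_\sigma)\right]\\
&=s\tilde\pi_i\left(\underline h(m_i)-h_i(m_i)+o(1)\right).
\end{align*}
Since $\tilde\lambda\geq\lambda$, this proves (\ref{eq_touch}).

By (\ref{eq_value}) and (\ref{eq_touch}), the pair $(x,\sigma')$ almost surely minimizes $Q(m_\sigma,\cdot,\cdot)$ subject to $x\geq\tau$. Minimizing the quadratic in $x$ gives the threshold form in the theorem, with $z_j=\lambda-q\beta_j$.

{\it The shape of $\underline h$.} For $u\geq0$, let
\begin{align*}
H(u)=\min_{z\geq u,\,j}\left\{z^2/2-\lambda z+h_j(qz)\right\},
\end{align*}
and $f(u)=H(u)-u^2/2$. Writing $z=u+w$ exhibits $f$ as a minimum of affine functions of $u$, so $f$ is concave. For large $u$, the minimum is at $z=u$ for each of the finitely many $j$, so $f$ is eventually affine. Let $u^*\geq0$ be the smallest number such that $f$ is affine on $[u^*,\infty)$. Substituting $z=y+x$ in $Q$ gives
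\begin{align*}
\underline h(y)=\E[f(y+\tau)]+(1+\lambda)y+1.
\end{align*}
We need two facts.

(i) If $\underline h$ is affine on $[y_1,y_2]$, with $y_1<y_2$, then $y_1\geq u^*$. Indeed, equality in midpoint concavity forces $f$ to be affine on $[y_1+\tau,y_2+\tau]$ for almost every $\tau>0$, and hence on $[y_1,\infty)$.

(ii) Almost surely, $w>0$ implies $v<u^*$. Indeed, $z=v+w$ attains $H(v)$, so $H$ is constant on $[v,v+w]$, and $f$ is strictly concave there.

{\it Strict improvement.} If $q\geq q_M$, then $\lambda_M=\lambda_{M-1}=\lambda_0$ by Theorem~\ref{thm_critical}. Let $q<q_M$. If $\lambda_{M-1}=\lambda_0$, the same theorem gives $\lambda_M<\lambda_{M-1}$. Otherwise, take an irreducible policy with at most $M-1$ states that attains $\lambda_{M-1}<\lambda_0$. It waits with positive probability, so (ii) gives $u^*>m_i\geq0$ for some $i$. Hence $v\in(u^*,u^*/q)$ with positive probability, and on this event $w=0$. Since $v$ has no atoms, there are a state $j$ and a closed interval $I\subset(u^*,u^*/q)$ such that
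\begin{align*}
\P(\sigma'=j,\,v\in I)>0,\qquad m_j\notin qI.
\end{align*}

Add a state $j'$ that behaves exactly like $j$, and enter it instead of $j$ whenever $v\in I$. Here $v$ is still computed from the original levels, with $m_j$ used in both copies. The transmission times, and hence the AoI, do not change. The new state has level
\begin{align*}
m_{j'}=q\,\E[v\mid\sigma'=j,\,v\in I]\in qI,
\end{align*}
where the expectation refers to the original policy. Thus $m_{j'}<u^*$ and $m_{j'}\neq m_j$. In particular, $j$ is still entered with positive probability. Since the two copies have the same transitions, the new policy is irreducible.

Suppose that $\lambda_M=\lambda_{M-1}$. Then the new policy is optimal on its states. It satisfies (\ref{eq_value}) with $h_{j'}=h_j$, which leaves $\underline h$ unchanged. Applying (\ref{eq_touch}) to the old and new policies shows that the nonnegative convex function $h_j-\underline h$ vanishes at both $m_j$ and $m_{j'}$. So $\underline h$ is affine between these points. This contradicts (i), because $m_{j'}<u^*$.

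\section{Proof of Theorem~\ref{thm_count}}\label{app_count}

We count the iterations of $\Phi$ by comparing them with an integral. Let $\mu$ be large and $\delta(s)=-\ln(1-s/\mu)$. Put $a_1=1$ and $a_{k+1}=a_k+\delta(a_k)$, with $\delta(\mu)=\infty$. Since $\Psi$ inverts $\Phi$, $M^*$ is the first index with $a_k>\mu$. While $a_k<\mu$, write
\begin{align*}
u_k=\mu-a_k,\qquad \delta_k=\delta(a_k)=\ln(\mu/u_k).
\end{align*}
Let $n$ be the first index with $\delta_n>u_n/2$. The steps $\delta_k$ increase, so $n<M^*\leq n+2$. For $\mu\geq2e$, the inequality $u_{n-1}\geq2\ln(\mu/u_{n-1})$ forces $u_{n-1}\geq2$. Therefore
\begin{align}\label{eq_un}
1\leq u_n<2\ln\mu,\qquad \delta_n=(1+o(1))\ln\mu.
\end{align}

For $k<n$ and $0\leq s\leq\delta_k$, we have $\delta(a_k+s)=\delta_k-\ln(1-s/u_k)$ and $s/u_k\leq\frac12$. Hence
\begin{align*}
\frac{\delta(a_k+s)}{\delta_k}-1=\frac{s}{u_k\delta_k}+O\!\left(\frac{\delta_k}{u_k^2}\right),
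\end{align*}
and the left side lies in $[0,2/u_k]$. It follows that
\begin{align*}
\int_{a_k}^{a_{k+1}}\frac{ds}{\delta(s)}&=1-\frac1{2u_k}+O\!\left(\frac{1+\delta_k}{u_k^2}\right),\\
\frac12\ln\frac{\delta_{k+1}}{\delta_k}&=\frac1{2u_k}+O\!\left(\frac{1+\delta_k}{u_k^2}\right).
\end{align*}
The errors have a bounded sum over $k<n$. Indeed, $\delta_k=u_k-u_{k+1}$ gives $\sum_{k<n}\delta_k/u_k^2\leq\int_1^\infty u^{-2}du=1$. This also bounds the terms $1/u_k^2$ with $\delta_k\geq1$. The other terms have $u_k>\mu/e$, and there are at most $\mu^2$ of them since $\delta_1\geq1/\mu$. Adding the two expansions and summing yields
\begin{align*}
n=\int_1^{a_n}\frac{ds}{\delta(s)}+\frac12\ln\frac{\delta_n}{\delta_1}+O(1).
\end{align*}
By (\ref{eq_un}) and $\delta_1=1/\mu+O(\mu^{-2})$, the second term is $\frac12\ln(\mu\ln\mu)+o(1)$. Extending the integral to $\mu$ adds at most $u_n/\delta_n<2$. Finally, the substitution $y=\delta(s)$ and the standard expansion of the exponential integral give
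\begin{align*}
\int_1^\mu\frac{ds}{\delta(s)}=\mu\int_{\delta_1}^\infty\frac{e^{-y}}y\,dy=\mu\left(-\ln\delta_1-\gamma+O(\delta_1)\right),
\end{align*}
which equals $\mu(\ln\mu-\gamma)+O(1)$.

\section{Proof of Theorem~\ref{thm_order}}\label{app_order}

We expand (\ref{eq_cut}) around the levels $b_k$, and use the expansion for both the converse and the construction. Throughout, $q\uparrow q_M$, and implied constants depend only on $M$. Differentiating $G(b_k,b_{k+1})=0$ in $\mu$ gives
\begin{align*}
(r_k+1/\mu)\,b_k'=b_k/\mu^2+r_kb_{k+1}',\qquad b_M'=1.
\end{align*}
So $0<b_1'<\infty$, which proves the claim about $\Delta/(q_M-q)$.

{\it Expansion.} Consider irreducible $M$-state policies with sorted levels and $e_k\triangleq m_k-b_k=O(\Delta)$ for all $k$. Put $t_k=\pi_k/\pi_{k+1}$ and $G_k=G(m_k,m_{k+1})$. By Taylor's theorem,
\begin{align*}
G_k=(r_k+1/\mu)e_k-r_ke_{k+1}+O(\Delta^2).
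\end{align*}
Hence $G_k=O(\Delta)$ and, with $P_0=1$,
\begin{align}\label{eq_e1}
e_1=\sum_{k<M}\frac{P_k}{r_k}G_k+P_{M-1}e_M+O(\Delta^2).
\end{align}
On the other hand, (\ref{eq_cut}) and (\ref{eq_mean}) can be written as
\begin{align*}
\pi_kG_k&=S_k+\E[w;\sigma'\leq k]-\sum_{i<k}\pi_iG(m_i,m_{k+1}),\\
e_M&=\mu\E[w]+\sum_{i<M}\pi_i(m_M-m_i).
\end{align*}
For small $\Delta$, the coefficients $-G(m_i,m_{k+1})$, $i<k$, and $m_M-m_i$, $i<M$, are positive and bounded away from $0$. All terms on the right are thus nonnegative, and so
\begin{align}\label{eq_small}
S_k=O(\Delta\pi_k),\qquad t_k=O(\Delta),\qquad k<M.
\end{align}
Only the last term of each sum matters to first order. By (\ref{eq_r}), $-G(b_{k-1},b_{k+1})=r_{k-1}(1-r_k)$ and $b_M-b_{M-1}=\mu r_{M-1}$. Omitting any term with index $0$, we obtain
\begin{align*}
G_k&=\frac{S_k+\E[w;\sigma'\leq k]}{\pi_k}+r_{k-1}(1-r_k)t_{k-1}+O(\Delta^2),\\
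e_M&=\mu\E[w]+\mu r_{M-1}t_{M-1}+O(\Delta^2).
\end{align*}
Substitute these in (\ref{eq_e1}), and use $b_M=\mu$ and $(1-r_k)/(r_k+1/\mu)=b_k/(1+\mu-b_k)$. The result is
\begin{align}\label{eq_master}
e_1={}&\sum_{k<M}c_kt_k+\sum_{k<M}\frac{P_k}{r_k}\left(\frac{S_k}{\pi_k}-\frac{r_k^2t_k}2\right)\nonumber\\
&+W+O(\Delta^2),
\end{align}
where
\begin{align*}
W=P_{M-1}\mu\E[w]+\sum_{k<M}\frac{P_k\,\E[w;\sigma'\leq k]}{r_k\pi_k}\geq0.
\end{align*}

{\it Converse.} Take any irreducible policy with at most $M$ states and $g>0$. For $q$ close to $q_M$, it has exactly $M$ states by Theorem~\ref{thm_critical}. Theorem~\ref{thm_floor} and (\ref{eq_cubic}) give $b_1\leq m_1<1$. Inductively, $b_{k+1}\leq m_{k+1}\leq\Phi(m_k)$, where $\Phi$ is smooth near $b_k<\mu$. So $e_k=O(\Delta)$ uniformly over such policies, and the expansion applies.

We now bound $S_k$ from below. The event $\{\sigma=k,\ v\geq m_{k+1}+\sqrt\Delta\}$ has probability $\pi_k(r_k+O(\sqrt\Delta))$. Its part with $\sigma'\leq k$ lies in $A_k$, and so has probability at most $S_k/\sqrt\Delta=O(\sqrt\Delta\,\pi_k)$. By stationarity,
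\begin{align*}
\P(\sigma>k,\sigma'\leq k)&=\P(\sigma\leq k,\sigma'>k)\\
&\geq\pi_k\big(r_k-O(\sqrt\Delta)\big).
\end{align*}
The event on the left also lies in $A_k$. On its part with $\sigma\geq k+2$, the difference $v-m_{k+1}$ is bounded away from $0$, so that part has probability $O(\Delta\pi_k)$ by (\ref{eq_small}). Hence
\begin{align*}
p_k\triangleq\P(\sigma=k+1,\sigma'\leq k)\geq\pi_k\big(r_k-O(\sqrt\Delta)\big).
\end{align*}
On this last event, $v-m_{k+1}=\tau$. The law of $\tau$ restricted to it has mass $p_k$ and density at most $\pi_{k+1}$, so its first moment is at least $p_k^2/(2\pi_{k+1})$. Therefore
\begin{align*}
S_k/\pi_k\geq r_k^2t_k/2-O(\Delta^{3/2}).
\end{align*}
Since $1-m_1=\Delta-e_1$, equation (\ref{eq_master}) now gives
\begin{align}\label{eq_budget}
(1-m_1)+\sum_{k<M}c_kt_k\leq\Delta+O(\Delta^{3/2}).
\end{align}
For small $\Delta$, all levels except $m_1$ exceed $1$. Also $\pi_1\leq t_1\cdots t_{M-1}$. By (\ref{eq_cubic}),
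\begin{align*}
g\leq\frac{27}{6\,c_1\cdots c_{M-1}}\left(\frac{1-m_1}3\right)^3\prod_{k<M}c_kt_k.
\end{align*}
Apart from the constant, this is a product of $M+2$ positive numbers whose sum is the left side of (\ref{eq_budget}). The inequality of arithmetic and geometric means gives the upper bound in (\ref{eq_order}).

{\it Achievability.} Use the ladder policy with
\begin{align*}
\theta=\frac{3\Delta}{M+2},\qquad \epsilon_k=\frac{r_k\Delta}{(M+2)c_k}.
\end{align*}
By Lemma~\ref{lem_ladder}, $e_k=O(\Delta)$, so the levels are sorted and the expansion applies. The same lemma gives $c_kt_k=\Delta/(M+2)+O(\Delta^2)$. Since $\E[w]\leq\pi_1\theta^2/2$, we have $W=O(\Delta^2)$.

It remains to evaluate $S_k$. In a state $i\leq k$, we have $\sigma'\leq k$ if and only if $\tau<b_{k+1}-b_i$, while $v<m_{k+1}$ if and only if $\tau<m_{k+1}-m_i$. These conditions differ on an interval of length $O(\Delta)$, on which $|v-m_{k+1}|=O(\Delta)$. Such states contribute $O(\Delta^2\pi_k)$ to $S_k$. State $k+1$ contributes $\pi_{k+1}\epsilon_k^2(1+O(\Delta))/2$, and higher states contribute nothing. Thus $S_k/\pi_k=r_k^2t_k/2+O(\Delta^2)$, and (\ref{eq_master}) gives
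\begin{align*}
1-m_1=\Delta-\frac{(M-1)\Delta}{M+2}+O(\Delta^2)=\theta+O(\Delta^2).
\end{align*}
Whenever the policy waits, $w=\theta-\tau$, and so $1-v-w/2=w/2+O(\Delta^2)$. By (\ref{eq_gain}) and $\pi_M=1-O(\Delta)$,
\begin{align*}
g=t_1\cdots t_{M-1}\,\frac{\theta^3}6\,(1+O(\Delta)).
\end{align*}
Substituting the values of $\theta$ and $t_k$ gives the matching lower bound in (\ref{eq_order}).

\end{document}
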